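# OPTIMAL RATES OF ADAPTIVE FINITE ELEMENTS FOR CONTROL CONSTRAINED PROBLEMS, UNIFORMLY IN THE CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control with $L^2$ tracking on convex polygons and polyhedra. The state solves the Poisson equation with Dirichlet conditions or a diffusion-reaction equation with Neumann conditions. The control is scalar, and its cost is an arbitrary convex superlinear function, which includes the constraints. Control bounds are required next to a Dirichlet boundary and where the cost changes in space. For a variational discretization with discontinuous elements we prove quasi-best approximation and two-sided a posteriori bounds up to oscillation, linear convergence under Dörfler marking, and optimal rates for small marking parameters. No constant depends on the cost function. The results are therefore uniform in the Tikhonov parameter $\alpha\ge0$ and include bang-bang and singular controls. They need neither a fine initial grid nor an assumption on the active set.

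*Key words and phrases.* Adaptive finite elements, optimal control, control constraints, vanishing regularization, optimal convergence rates.

## 1. Introduction

For many linear problems, adaptive finite element methods are known to converge with the best possible rate; see [8, 25, 5] and, for recent progress, [9, 7].

Less is known for control constrained optimal control problems. Linear convergence was obtained in [12] under non-degeneracy assumptions, and optimal rates in [16] for sufficiently fine initial grids. Kohls, Kreuzer, Rösch, and Siebert [22] removed such hypotheses for a large class of problems, but their result gives no rate.

These analyses also treat the Tikhonov parameter $\alpha>0$ as fixed. Its influence is studied in [14, 15]. The general quasi-best approximation bound of [14] grows like $\alpha^{-1/2}$, and this dependence is removed only on grids that are fine relative to $\alpha$. For small $\alpha$, a smallness condition thus returns through the constants. The error estimates for $\alpha=0$ in [6, 11] use measure conditions on the unknown adjoint state.

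We prove linear convergence and optimal rates with constants that do not depend on $\alpha\ge0$, or on the convex control cost at all. Nothing is assumed about the active set or the initial mesh-size. To our knowledge, no such uniform theory has been published for a control constrained problem. Our class of problems is narrower than that of [22]: we treat scalar distributed controls and two model equations on convex domains. We also combine the variational discretization of Hinze [21] with discontinuous instead of continuous elements.

The proof has three main ingredients.

- The discrete control is a monotone function of the discrete adjoint state, and the restriction of the latter to an element is a test function. Hence a few moments bound the $L^1$ oscillation of the control, however steep the monotone function is.
- The adjoint state can be made $H^2$-conforming with a controlled loss of complementarity, by contracting it towards its local means.
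- Hilbert's inequality, applied over many iterations, replaces orthogonality. The relaxed quasi-orthogonality of [9, 13, 10] inspired this step, but it concerns a fixed Lipschitz operator. Here the forms depend on the grid and the nonlinearity may be multivalued. In contrast to [2], no large penalty parameter is needed.

We also use duality gaps as in [23], the medius analysis of [18], and the fourth order viewpoint of [3]. The resulting estimator does not involve the nonlinearity. This feature is known for linear elements and affine obstacles [4].

Section 2 states the main result. Section 3 contains the a posteriori analysis. We compare two grids in Section 4 and many grids in Section 5. Section 6 gives explicit rates and treats general marking strategies.

## 2. Statement of the Main Result

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. We consider the two cases

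$$
\begin{aligned}
&\text{(D)}\quad A=-\Delta, &&\mathbb V=H^2(\Omega)\cap H^1_0(\Omega),\\
&\text{(N)}\quad A=-\Delta+1, &&\mathbb V=\{v\in H^2(\Omega):\partial_nv=0\text{ on }\partial\Omega\}.
\end{aligned}
$$

In both, $A:\mathbb V\to L^2(\Omega)$ is an isomorphism [17, §3.2.1]. The control problem is

$$
\min_{u\in L^2(\Omega)}\mathcal J(u)=\frac12\|y_u-y_d\|^2+\int_\Omega g(x,u(x))\,dx,\qquad y_u=A^{-1}(f+u).\tag{2.1}
$$

Let $\mathcal G_0$ be a conforming triangulation of $\Omega$, labeled for bisection as in [26, §4]. Let $\mathbb G$ be the set of its conforming refinements.

**Assumption 2.1** (Data).

1. We have $f\in L^2(\Omega)$ and $y_d|_T\in H^1(T)$ for all $T\in\mathcal G_0$.
2. On each $T\in\mathcal G_0$ we have $g(x,\cdot)=g_T$, where $g_T:\mathbb R\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $g_T(t)/|t|\to\infty$ as $|t|\to\infty$.
3. Let $\Sigma$ be the union of the closed faces of $\mathcal G_0$ across which $g$ changes, together with $\partial\Omega$ in case (D). For each $T$ meeting $\Sigma$, the interval $\operatorname{dom}g_T$ has length at most $D_\Sigma<\infty$. We set $D_\Sigma=0$ if $\Sigma=\emptyset$.

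The main example is $g_T(t)=\frac\alpha2t^2$ on $[a,b]$ and $g_T=\infty$ elsewhere, with $\alpha\ge0$. A sparsity term $\lambda|t|$ may be added. Taking $a=b=0$ on some elements restricts the control to a subdomain.

We omit the argument $x$ of $g$. The convex conjugate $g^*$ is finite. Problem (2.1) has a unique solution $\hat u$, which is characterized by

$$
A\hat y=f+\hat u,\qquad A\hat p=\hat y-y_d,\qquad \hat u\in\partial g^*(-\hat p)\quad\text{a.e.},\tag{2.2}
$$

with $\hat y,\hat p\in\mathbb V$; see Section 3.

**Discretization.** Fix a degree $q\ge2$. For $\mathcal G\in\mathbb G$, let $\mathbb Y(\mathcal G)$ be the space of discontinuous piecewise polynomials of degree at most $q$. Let $Q$ be the $L^2$-projection onto it. Derivatives are taken elementwise.

We set $h_E=|E|^{1/d}$ for elements and $h_F=\operatorname{diam}F$ for faces. The set $\mathcal N(E)$ consists of all elements meeting $E$, and $\omega_E$ is their union. For $\mathcal S\subset\mathcal G$ we put $\mathcal N(\mathcal S)=\bigcup_{E\in\mathcal S}\mathcal N(E)$.

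Every face carries a fixed unit normal $n$, which is exterior on $\partial\Omega$. On an interior face, $\{v\}$ is the average, and $[v]$ is the trace from the side that $n$ leaves minus the other trace. On boundary faces both symbols denote the trace, except that we set $[\partial_nv]=0$ in case (D) and $[v]=0$ in case (N). For piecewise $H^2$ functions define

$$
\mathcal B[z,v]=(z,Av)+\sum_F\int_F\{z\}[\partial_nv]-\{\partial_nz\}[v],\qquad
\mathbf jv=\big(h_F^{-3/2}[v],\ h_F^{-1/2}[\partial_nv]\big)_F .
$$

Green's formula shows that $\mathcal B$ is symmetric. We regard $\mathbf jv$ as an element of $\bigoplus_FL^2(F)^2$, with norm $|\mathbf jv|$. It vanishes exactly when $v\in\mathbb V$.

The discrete problem is to find $Y,P\in\mathbb Y(\mathcal G)$ and $U\in L^2(\Omega)$ such that, for all $V\in\mathbb Y(\mathcal G)$,

$$
\mathcal B[Y,V]+(\mathbf jP,\mathbf jV)=(f+U,V),\qquad \mathcal B[V,P]=(Y-y_d,V),\qquad U\in\partial g^*(-P)\quad\text{a.e.}\tag{2.3}
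$$

Its linear part is a mixed interior penalty method; compare [19]. Solutions exist, and $Y$, $P$ and $QU$ are unique. If $U$ is not unique, we choose the one of least $L^2$ norm. In the main example with $\alpha>0$, we have $U=\max\{a,\min\{b,-P/\alpha\}\}$.

**Error and estimator.** We measure the error by

$$
\operatorname{err}^2(\mathcal G)=\mathcal J(U)-\mathcal J(\hat u)+\|\hat y-Y\|^2+\sum_{E\in\mathcal G}\|\hat p-P\|_{H^2(E)}^2+|\mathbf jP|^2 .
$$

Here $\mathcal J(U)-\mathcal J(\hat u)$ is the loss incurred by applying $U$ to the exact state equation. In the main example it is at least $\frac12\|y_U-\hat y\|^2+\frac\alpha2\|U-\hat u\|^2$.

With $W=AY-Qf$, the indicators are

$$
\begin{aligned}
\mathcal E^2(E)={}&h_E\sum_{F\subset E}\Big(h_F^{-1}\|\mathbf jP\|_F^2+\|[Y]\|_F^2+h_F^2\|[\partial_nY]\|_F^2+h_F^4\|[W]\|_{F\cap\Omega}^2\Big)\\
&+h_E^6\|\nabla W\|_E^2+\operatorname{osc}^2(E),\\
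\operatorname{osc}^2(E)={}&h_E^4\|f-Qf\|_E^2+h_E^2\min_{V\in\mathbb P_q}\|\nabla(y_d-V)\|_E^2+D_\Sigma^2\,h_E^{4+d}\,\mathbf 1_{E\cap\Sigma\ne\emptyset}.
\end{aligned}\tag{2.4}
$$

For sets of elements, $\mathcal E^2$ and $\operatorname{osc}^2$ are summed. The cost function enters these formulas only through the last term of the oscillation.

Our benchmark is

$$
\operatorname{best}^2(\mathcal G)=\sum_{E\in\mathcal G}\Big(b_E^2(\hat p)+o_E^2(\hat u)+\operatorname{osc}^2(E)\Big),
$$

where

$$
b_E(v)=\min_{V\in\mathbb P_q}|v-V|_{H^2(E)},\qquad o_E(u)=h_E^{2-d/2}\min_{c\in\mathbb R}\|u-c\|_{L^1(\omega_E)}.
$$

Starting from $\mathcal G_0$, we generate grids $\mathcal G_k$ by the loop

$$
\mathsf{SOLVE}\longrightarrow\mathsf{ESTIMATE}\longrightarrow\mathsf{MARK}\longrightarrow\mathsf{REFINE}.
$$

An index $k$ refers to $\mathcal G_k$, and $\mathcal E_k=\mathcal E_k(\mathcal G_k)$.

**Assumption 2.2** (Modules). Let $\theta\in(0,1]$.

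1. $\mathsf{SOLVE}$ solves (2.3) exactly, and $\mathsf{ESTIMATE}$ evaluates (2.4).
2. $\mathsf{MARK}$ returns $\mathcal M_k\subset\mathcal G_k$ with
$$\mathcal E_k^2(\mathcal M_k)\ge\theta\,\mathcal E_k^2.\tag{2.5}$$
3. $\mathsf{REFINE}$ returns the coarsest conforming refinement in which all marked elements are bisected.

Constants hidden in $\lesssim$ depend only on $\mathcal G_0$ and $q$, and on further parameters where we say so. They never depend on $g$, $f$ or $y_d$.

**Theorem 2.3** (Main result). *Let $\Omega$ be convex, consider case* (D) *or* (N), *and suppose Assumptions 2.1 and 2.2.*

(a) *Every $\mathcal G\in\mathbb G$ satisfies*

$$
\operatorname{err}(\mathcal G)\lesssim\mathcal E(\mathcal G)\lesssim\operatorname{best}(\mathcal G)\le\operatorname{err}(\mathcal G)+\Big(\sum_{E\in\mathcal G}o_E^2(\hat u)\Big)^{1/2}+\operatorname{osc}(\mathcal G).
$$

(b) *There are $C>0$ and $\gamma\in(0,1)$, depending only on $\mathcal G_0$, $q$ and $\theta$, such that*

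$$
\mathcal E_{k+m}\le C\gamma^m\,\mathcal E_k\qquad\text{for all }k,m\ge0 .
$$

(c) *There is $\theta_*>0$, depending only on $\mathcal G_0$ and $q$, with the following property. If $\theta\le\theta_*$ and each $\mathcal M_k$ has minimal cardinality, then for all $s>0$*

$$
\sup_{k\ge0}\,(\#\mathcal G_k-\#\mathcal G_0+1)^s\,\mathcal E_k\ \lesssim\ \mathbb A_s:=\sup_{N\ge0}\,(N+1)^s\min_{\#\mathcal G-\#\mathcal G_0\le N}\mathcal E(\mathcal G).
$$

*The hidden constant depends also on $\theta$ and $s$.*

By (a) and (c), the error decays with every algebraic rate that $\operatorname{best}(\mathcal G)$ attains on optimally chosen grids.

We use three facts on bisection [26, 5].

- There are finitely many similarity classes of elements, and hence of patches.
- Two grids $\mathcal G,\mathcal G'$ have a common refinement with at most $\#\mathcal G+\#\mathcal G'-\#\mathcal G_0$ elements.
- We have $\#\mathcal G_k-\#\mathcal G_0\lesssim\sum_{j<k}\#\mathcal M_j$.

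## 3. A Posteriori Error Estimation

**The duality gap.** Put $\varphi(u,v)=g(u)+g^*(-v)+uv$. This function is nonnegative and convex in $v$. It vanishes exactly when $u\in\partial g^*(-v)$. If $g(u)$ and $g(u')$ are finite, then

$$
\varphi(u,v)+\varphi(u',v')-\varphi(u,v')-\varphi(u',v)=(u-u')(v-v').\tag{3.1}
$$

For $v\in\mathbb V\subset C(\bar\Omega)$ let

$$
\mathcal D(v)=-\tfrac12\|Av\|^2-(y_d,Av)+(f,v)-\int_\Omega g^*(-v).
$$

Since $(y_u,Av)=(f+u,v)$, we have

$$
\mathcal J(u)-\mathcal D(v)=\tfrac12\|y_u-y_d-Av\|^2+\int_\Omega\varphi(u,v).\tag{3.2}
$$

The functional $\mathcal D$ is continuous and strongly concave, so it has a maximizer $\hat p$. As $g^*$ is finite, the subgradients of $\int g^*$ on $L^\infty(\Omega)$ are the measurable selections of $\partial g^*$ [24]. This gives (2.2) with $\hat u\in L^\infty(\Omega)$. The right-hand side of (3.2) vanishes at $(\hat u,\hat p)$. Therefore

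$$
\mathcal J(u)-\mathcal J(\hat u)=\tfrac12\|y_u-\hat y\|^2+\int_\Omega\varphi(u,\hat p),\qquad
\mathcal J(\hat u)-\mathcal D(v)\ge\tfrac12\|A(v-\hat p)\|^2.\tag{3.3}
$$

In particular, $\hat u$ is the unique solution of (2.1).

Define $A_{\mathcal G}$ on $\mathbb Y(\mathcal G)$ by $(A_{\mathcal G}P,V)=\mathcal B[V,P]$. With $Y=A_{\mathcal G}P+Qy_d$, system (2.3) is the optimality condition for minimizing

$$
\tfrac12\|A_{\mathcal G}P\|^2+\tfrac12|\mathbf jP|^2+(y_d,A_{\mathcal G}P)-(f,P)+\int_\Omega g^*(-P).
$$

The quadratic part is definite, since $\mathbf jP=0$ implies $P\in\mathbb V$ and $A_{\mathcal G}P=AP$. This proves existence and the uniqueness of $P$, $Y$ and $QU$. The possible controls $U$ form a closed convex set, so the one of least norm is well defined.

**Residuals.** We equip $H^2(E)$ with the norm $\|v\|_{2,E}^2=\sum_{i=0}^2h_E^{2i-4}|v|_{H^i(E)}^2$. For $Z\in\mathbb Y(\mathcal G)$, $u\in L^2(\Omega)$ and $v\in H^2(E)$, extended by zero, let

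$$
\mathcal R_E(Z,u)v=\int_E(f+u-AZ)v-\sum_{F\subset E}\int_F\Big(\{v\}[\partial_nZ]-\{\partial_nv\}[Z]\Big).
$$

This functional is the same for all grids $\mathcal G\ni E$ with $Z\in\mathbb Y(\mathcal G)$. Trace inequalities and the embedding $H^2(E)\subset L^\infty(E)$ give $|\mathcal R_E(Z,u)v|\lesssim\rho_E(Z,u)\|v\|_{2,E}$, where

$$
\rho_E^2(Z,u)=h_E^{4-d}\|f+u-AZ\|_{L^1(E)}^2+h_E\|[Z]\|_{\partial E}^2+h_E^3\|[\partial_nZ]\|_{\partial E}^2 .
$$

By the symmetry of $\mathcal B$,

$$
\sum_{E\in\mathcal G}\mathcal R_E(Z,u)v=(f+u,v)-\mathcal B[Z,v].\tag{3.4}
$$

For $v\in\mathbb V$ this equals $(y_u-Z,Av)$. We abbreviate $\mathcal R_E=\mathcal R_E(Y,U)$ and $\mathcal R=\sum_E\mathcal R_E$. The first equation of (2.3) becomes

$$
\mathcal RV=(\mathbf jP,\mathbf jV)\qquad\text{for all }V\in\mathbb Y(\mathcal G).\tag{3.5}
$$

**Oscillation of the discrete control.** Let $\omega$ be an element or a vertex patch. Let $\bar P$ be the mean of $P$ on $\omega$, and $M=\|P-\bar P\|_{L^\infty(\omega)}$. There is $\sigma\in(0,1)$, depending only on $\mathcal G_0$ and $q$, such that

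$$
|\omega^\pm|\ge\sigma|\omega|,\qquad\text{where }\omega^\pm=\{x\in\omega:\pm(P-\bar P)\ge\sigma M\}.\tag{3.6}
$$

Indeed, equivalence of norms gives $\int_\omega(P-\bar P)_\pm=\frac12\|P-\bar P\|_{L^1(\omega)}\ge2\sigma M|\omega|$ for a suitable $\sigma$. The same integral is at most $\sigma M|\omega|+M|\omega^\pm|$.

The next lemma is a quantitative form of Chebyshev's inequality for oppositely ordered functions.

**Lemma 3.1** (Monotone inverse estimate). *For all $E\in\mathcal G$,*

$$
\min_c\|U-c\|_{L^1(E)}\lesssim\min_c\|QU-c\|_{L^1(E)} .
$$

*Proof.* Suppose first that $P$ is not constant on $E$. Use (3.6) with $\omega=E$ and choose $c\in\partial g^*(-\bar P)$. Monotonicity gives $(c-U)(P-\bar P)=|U-c|\,|P-\bar P|$. On each of the sets $\{P>\bar P\}$ and $\{P<\bar P\}$, it also shows that $|U-c|$ does not decrease when $|P-\bar P|$ increases. The set $\{P=\bar P\}$ has measure zero. Hence

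$$
\int_E|U-c|\le\frac1\sigma\int_{\omega^+\cup\omega^-}|U-c|\le\frac1{\sigma^2M}\int_E(c-U)(P-\bar P).
$$

In the last integral we may replace $U$ by $QU$ and $c$ by any constant. This gives the claim.

Now let $P$ be constant on $E$. Then $U$ takes values in the compact interval $I=\partial g^*(-P)$. If $QU$ also takes its values in $I$, the least norm property gives $U=QU$ on $E$.

Otherwise, suppose for instance that $QU$ exceeds $c=\max I$ somewhere in $E$. With the common mean $\bar U$ of $U$ and $QU$ on $E$, we obtain

$$
\|U-c\|_{L^1(E)}=(c-\bar U)|E|\le|E|\,\|QU-\bar U\|_{L^\infty(E)}.
$$

Equivalence of norms completes the proof. □

**Corollary 3.2.** *We have $\rho_E(Y,U)\lesssim\mathcal E(E)$. If $\omega$ is a vertex patch or an element patch, with elements $\mathcal G_\omega$ and diameter $h$, then*

$$
h^{2-d/2}\min_c\|U-c\|_{L^1(\omega)}\lesssim\mathcal E(\mathcal G_\omega).
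$$

*Proof.* We have $Q(f+U-AY)=QU-W$. Testing (3.5) with the restriction of this function to $E$ and using inverse estimates, we get $h_E^2\|QU-W\|_E\lesssim\mathcal E(E)$.

The $L^1$-stability of $Q$ and Lemma 3.1 yield

$$
\|U-W\|_{L^1(E)}\lesssim\|QU-W\|_{L^1(E)}+\min_c\|W-c\|_{L^1(E)}\lesssim h_E^{d/2-2}\mathcal E(E).
$$

The first claim follows from $f+U-AY=(f-Qf)+(U-W)$. Patches are connected through faces, so the broken Poincaré inequality gives $h^2\min_c\|W-c\|_\omega\lesssim\mathcal E(\mathcal G_\omega)$. This proves the second claim. □

**A conforming adjoint state.** To use (3.2), we must replace $P$ by a function in $\mathbb V$. Plain averaging may move $P$ into a range where $g^*$ is very steep. The following construction prevents this.

**Lemma 3.3** (Reconstruction). *There is $\tilde P\in\mathbb V$ such that, for all $E\in\mathcal G$,*

$$
\|\tilde P-P\|_{2,E}+h_E|\tilde P-P|_{H^3(E)}+\|Y-y_d-A\tilde P\|_E\lesssim\mathcal E(\mathcal N(E)),\tag{3.7}
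$$

$$
\int_E\varphi(U,\tilde P)\lesssim\mathcal E^2(\mathcal N(E)).\tag{3.8}
$$

*Proof.* Let $z$ be a vertex with patch $\omega$ of diameter $h$, and put $\mathcal E_z=\mathcal E(\mathcal G_\omega)$. Let $\mathbb V_z$ be the space of piecewise polynomials $V$ of degree at most $q$ on $\omega$ with $\mathbf jV=0$ on all faces containing $z$. Equivalence of norms on the finitely many reference patches gives $V\in\mathbb V_z$ with

$$
\kappa:=\|P-V\|_{L^\infty(\omega)}\lesssim h^{2-d/2}\mathcal E_z .
$$

We first construct $P_z\in\mathbb V_z$ with

$$
\|P_z-P\|_{L^\infty(\omega)}\lesssim\kappa,\qquad\int_\omega\varphi(U,P_z)\lesssim\mathcal E_z^2.\tag{3.9}
$$

For $\kappa=0$ we take $P_z=P$, so let $\kappa>0$. For any measurable selection $U'\in\partial g^*(-P_z)$, identity (3.1) gives

$$
\varphi(U,P_z)\le(U-U')(P_z-P).\tag{3.10}
$$

If $z\in\Sigma$, take $P_z=V$. Then $|U-U'|\le D_\Sigma$, and $D_\Sigma\kappa|\omega|\lesssim\mathcal E_z^2$ by the last term of the oscillation. This proves (3.9).

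If $z\notin\Sigma$, then $g$ does not depend on $x$ in $\omega$, and $\mathbb V_z$ contains the constants. Let $c$ minimize $I=\|U-c\|_{L^1(\omega)}$. By Corollary 3.2, it suffices to bound the integral in (3.9) by a multiple of $\kappa I$. We use the notation of (3.6) and distinguish two cases.

*Case 1: $\sigma M\le2\kappa$.* Take $P_z=\bar P$. Since $\varphi(U,P)=0$, Jensen's inequality gives

$$
\int_\omega\varphi(U,\bar P)=\int_\omega\Big(g^*(-\bar P)-g^*(-P)+(U-c)(\bar P-P)\Big)\le MI\lesssim\kappa I .
$$

*Case 2: $\sigma M>2\kappa$.* Take

$$
P_z=\bar P+(1-\tau)(V-\bar P),\qquad\tau=\frac{2\kappa}{\sigma M}\in(0,1).
$$

Then $|P_z-P|\le\tau M+\kappa\lesssim\kappa$.

Suppose $|t-\bar P|<\sigma M$ and $u'\in\partial g^*(-t)$. By monotonicity, $U\le u'$ on $\omega^+$ and $U\ge u'$ on $\omega^-$. Hence (3.6) implies

$$
|u'-c|\le\frac I{\sigma|\omega|}.\tag{3.11}
$$

At points with $|P-\bar P|<\sigma M/2$ we have $|P_z-\bar P|<\sigma M$, so (3.11) applies to $U'$.

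At all other points we have $\kappa\le\tau|P-\bar P|$, and so $P_z$ lies strictly between $\bar P$ and $P$. There $U'$ lies between $U$ and an element of $\partial g^*(-\bar P)$, which satisfies (3.11).

Thus $|U'-c|\le|U-c|+I/(\sigma|\omega|)$ almost everywhere in $\omega$. Now (3.10) gives the bound by $\kappa I$, and (3.9) is proved.

It remains to glue the functions $P_z$. Let $\lambda_z$ be the hat function of $z$. Cover $\{\lambda_z\ge1/(d+1)\}$ by finitely many balls with centers in this set. Choose them so small that each doubled ball avoids the faces of $\omega$ opposite to $z$ and meets only those boundary faces of $\omega$ that contain its center.

Sum smooth nonnegative radial bump functions that equal one on these balls and are supported in the doubled balls. Restrict the sum to $\omega$ and extend it by zero to obtain $\chi_z$. A radial function has zero normal derivative on every hyperplane through its center, so $\partial_n\chi_z=0$ on $\partial\Omega$. We make this choice once for each reference patch. Then $\psi_z=\chi_z/\sum_{z'}\chi_{z'}$ is a smooth partition of unity with $\partial_n\psi_z=0$ on $\partial\Omega$ and $|D^i\psi_z|\lesssim h^{-i}$ for $i\le3$.

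The function $\tilde P=\sum_z\psi_zP_z$ belongs to $\mathbb V$. Convexity of $\varphi(U,\cdot)$ and (3.9) give (3.8). Inverse estimates for $P_z-P$ bound the first two terms of (3.7).

For the third term, test the second equation of (2.3) with the restriction of $Y-Qy_d-AP$ to $E$. This gives $\|Y-Qy_d-AP\|_E\lesssim\mathcal E(E)$. We conclude with $\|y_d-Qy_d\|_E\lesssim\operatorname{osc}(E)$ and the bound for $\|\tilde P-P\|_{2,E}$. □

**Upper and lower bounds.** For $v\in\mathbb V$, (3.5) implies $\mathcal Rv=\mathcal R(v-Qv)+(\mathbf jP,\mathbf j(Qv-v))$. Since $\|v-Qv\|_{2,E}\lesssim b_E(v)$, Corollary 3.2 yields

$$
|\mathcal Rv|\lesssim\sum_{E\in\mathcal G}\mathcal E(E)\,b_E(v)\qquad\text{for all }v\in\mathbb V.\tag{3.12}
$$

**Proposition 3.4** (Reliability). *We have*

$$
\operatorname{err}^2(\mathcal G)+\|y_U-Y\|^2+\|A(\tilde P-\hat p)\|^2+|\mathcal R\hat p|\lesssim\mathcal E^2(\mathcal G).
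$$

*Proof.* Since $\mathcal Rv=(y_U-Y,Av)$, estimate (3.12) gives $\|y_U-Y\|\lesssim\mathcal E(\mathcal G)$. By (3.2) and Lemma 3.3, it follows that $\mathcal J(U)-\mathcal D(\tilde P)\lesssim\mathcal E^2(\mathcal G)$.

According to (3.3), this bounds $\mathcal J(U)-\mathcal J(\hat u)$, $\|y_U-\hat y\|^2$ and $\|A(\tilde P-\hat p)\|^2$. The triangle inequality and (3.7) then bound $\operatorname{err}^2(\mathcal G)$. For the last term, use (3.12) and $b_E(\hat p)\le|\hat p-P|_{H^2(E)}$. □

**Lemma 3.5** (Local lower bound). *For $Z\in\mathbb Y(\mathcal G)$, $u\in L^2(\Omega)$, $W_Z=AZ-Qf$ and $E\in\mathcal G$,*

$$
\rho_E(Z,u)+h_E^2\min_c\|W_Z-c\|_{\omega_E}\lesssim\|y_u-Z\|_{\omega_E}+o_E(u)+\operatorname{osc}(\mathcal N(E)).
$$

*Proof.* Let $c$ attain the minimum in $o_E(u)$. For $v\in\mathbb V$ supported in $\omega_E$, (3.4) gives

$$
(c-W_Z,v)-\sum_F\int_F\big(v[\partial_nZ]-\partial_nv[Z]\big)=(y_u-Z,Av)+(c-u,v)+(Qf-f,v).
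$$

The norm of this functional with respect to $(\sum_{E'}\|v\|_{2,E'}^2)^{1/2}$ is therefore bounded by a multiple of the right-hand side of the lemma.

The functional on the left is determined by polynomial densities on elements and faces. If it vanishes, test functions inside the elements show that $W_Z=c$ on $\omega_E$. Test functions near interior points of the faces of $E$ then show that $[Z]=[\partial_nZ]=0$ there. By finite dimensionality and scaling, its norm thus controls

$$
h_E^2\|W_Z-c\|_{\omega_E}+h_E^{1/2}\|[Z]\|_{\partial E}+h_E^{3/2}\|[\partial_nZ]\|_{\partial E}.
$$

For the volume term of $\rho_E$, write $f+u-AZ=(f-Qf)+(u-c)+(c-W_Z)$. □

## 4. Optimality 1: Comparing Two Grids

The following estimate is of a posteriori type on a subset $\mathcal S$ of the grid and of a priori type on the rest. The comparison control $u$ is arbitrary.

**Proposition 4.1** (Basic comparison). *Let $\mathcal S\subset\mathcal G$ and $\mathcal J(u)<\infty$. Set*

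$$
\beta_E^2=o_E^2(u)+\sum_{E'\in\mathcal N(E)}\big(b_{E'}^2(\hat p)+\operatorname{osc}^2(E')\big).
$$

*Then*

$$
\mathcal E^2(\mathcal G)\lesssim\Xi^2:=\mathcal E^2(\mathcal N(\mathcal S))+\mathcal J(u)-\mathcal J(\hat u)+\sum_{E\in\mathcal G\setminus\mathcal S}\beta_E^2 .
$$

*Proof.* Write $\mathcal E=\mathcal E(\mathcal G)$ and $Z=Qy_u$. From (2.2), (2.3) and (3.4) we get

$$
\begin{aligned}
(y_u-Y,\hat y-y_d)&=(u-U,\hat p)+\mathcal R\hat p,\\
(Z-Y,Y-y_d)&=(u-U,P)+|\mathbf jP|^2-(y_u-Z,A\tilde P)-\sum_E\mathcal R_E(Z,u)(P-\tilde P).
\end{aligned}
$$

By (3.1), we have $(u-U)(\hat p-P)\le\varphi(u,\hat p)-\varphi(u,P)$. Subtracting the two identities therefore gives

$$
(y_u-Y,\hat y-Y)+|\mathbf jP|^2\le\int_\Omega\varphi(u,\hat p)+\mathcal R\hat p+(y_u-Z,A\tilde P+y_d-Y)+\sum_Et_E,\tag{4.1}
$$

where

$$
t_E=\mathcal R_E(Z,u)(P-\tilde P)-\int_E\varphi(u,P).
$$

We claim that the right-hand side of (4.1) is $\lesssim\Xi(\Xi+\mathcal E)$. By (3.3), we have $\int\varphi(u,\hat p)\le\Xi^2$ and $\|y_u-\hat y\|\lesssim\Xi$. Proposition 3.4 then gives

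$$
\|y_u-Z\|+\|Z-Y\|\le2\|y_u-Y\|\lesssim\Xi+\mathcal E,\qquad\sum_Eb_E^2(\hat p)\lesssim\mathcal E^2.\tag{4.2}
$$

Since $\hat y=y_d+A\hat p$, we also have $\|\hat y-Q\hat y\|_E\lesssim b_E(\hat p)+\operatorname{osc}(E)$. Together with Lemma 3.5, this yields

$$
\sum_{E\notin\mathcal S}\Big(b_E^2(\hat p)+\|y_u-Z\|_{\omega_E}^2+\rho_E^2(Z,u)\Big)\lesssim\Xi^2.\tag{4.3}
$$

By (3.12) and (3.7), the second and third terms on the right of (4.1) are bounded by a multiple of

$$
\sum_E\mathcal E(\mathcal N(E))\big(b_E(\hat p)+\|y_u-Z\|_E\big).
$$

We use (4.2) on $\mathcal S$ and (4.3) on its complement to obtain the claimed bound for this sum.

For $E\notin\mathcal S$ we have $t_E\lesssim\rho_E(Z,u)\,\mathcal E(\mathcal N(E))$, and (4.3) applies again.

For $E\in\mathcal S$ we write $\mathcal R_E(Z,u)v=\mathcal R_E(Z,U)v+\int_E(u-U)v$. Inverse estimates and Corollary 3.2 give $\rho_E(Z,U)\lesssim\mathcal E(E)+\|Z-Y\|_{\omega_E}$. Moreover, (3.1) shows that

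$$
(u-U)(P-\tilde P)-\varphi(u,P)\le\varphi(U,\tilde P).
$$

Lemma 3.3 therefore implies $t_E\lesssim\mathcal E^2(\mathcal N(E))+\|Z-Y\|_{\omega_E}\,\mathcal E(\mathcal N(E))$. With (4.2), the claim follows.

Since $|(y_u-\hat y,\hat y-Y)|\lesssim\Xi\,\mathcal E$, we have shown that

$$
\|\hat y-Y\|^2+|\mathbf jP|^2\lesssim\Xi(\Xi+\mathcal E).
$$

Finally, apply Lemma 3.5 with $Y$ in place of $Z$ on each $E\notin\mathcal S$, and use inverse estimates for $W-c$. This gives

$$
\mathcal E^2\lesssim\mathcal E^2(\mathcal S)+|\mathbf jP|^2+\|y_u-Y\|^2+\sum_{E\notin\mathcal S}\beta_E^2\lesssim\Xi(\Xi+\mathcal E).
$$

Young's inequality finishes the proof. □

**Corollary 4.2.** *Every $\mathcal G\in\mathbb G$ satisfies $\mathcal E(\mathcal G)\lesssim\operatorname{best}(\mathcal G)$. If $\mathcal G_*\in\mathbb G$ refines $\mathcal G$ and has estimator $\mathcal E_*$, then*

$$
\mathcal E_*(\mathcal G_*)\le C_1\,\mathcal E(\mathcal G),\tag{4.4}
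$$

$$
\mathcal E^2(\mathcal G)\le C_2\Big(\mathcal E^2\big(\mathcal N(\mathcal N(\mathcal G\setminus\mathcal G_*))\big)+\mathcal E_*^2(\mathcal G_*)\Big).\tag{4.5}
$$

*The constants depend only on $\mathcal G_0$ and $q$.*

*Proof.* For the first claim, take $\mathcal S=\emptyset$ and $u=\hat u$.

For (4.4), apply Proposition 4.1 on $\mathcal G_*$ with $\mathcal S=\emptyset$ and $u=U$. The sums of $b_E^2(\hat p)$ and $\operatorname{osc}^2(E)$ do not grow under refinement. The patches of the elements $E_*\subset E$ of $\mathcal G_*$ lie in $\omega_E$ and have bounded overlap. Hence $\sum_{E_*\subset E}o_{E_*}^2(u)\lesssim o_E^2(u)$ for every $u$. Corollary 3.2 and Proposition 3.4 on $\mathcal G$ now give $\Xi\lesssim\mathcal E(\mathcal G)$.

For (4.5), apply Proposition 4.1 on $\mathcal G$ with $\mathcal S=\mathcal N(\mathcal G\setminus\mathcal G_*)$ and $u=U_*$. An element $E\notin\mathcal S$ has the same patch in both grids. Thus Corollary 3.2 and Proposition 3.4 on $\mathcal G_*$ bound $\mathcal J(U_*)-\mathcal J(\hat u)$ and $\sum_{E\notin\mathcal S}\beta_E^2$ by a multiple of $\mathcal E_*^2(\mathcal G_*)$. □

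## 5. Optimality 2: Comparing Many Grids

Let $\mathbb J$ be the orthogonal sum of the spaces $L^2(F)^2$ over all faces of all grids in $\mathbb G$. Let $\mathbf j_k\in\mathbb J$ equal $\mathbf jP_k$ on the faces of $\mathcal G_k$ and zero in all other components. We measure the distance between two iterates by

$$
\delta_{kl}^2=\|Y_l-Y_k\|^2+|\mathbf j_l-\mathbf j_k|^2 .
$$

Constants $C_\theta$ depend only on $\mathcal G_0$, $q$ and $\theta$.

**Estimator reduction.** We first adapt the argument of [5].

**Lemma 5.1.** *There are numbers $0\le\Phi_k\le C_\theta\mathcal E_k^2$ such that, whenever $\mathcal M_k$ satisfies* (2.5),

$$
\mathcal E_k^2\le C_\theta\,\delta_{kl}^2+\Phi_k-\Phi_l\qquad\text{for all }l>k .
$$

*Proof.* Write $\mathcal E_k^2=\nu_k^2+\operatorname{osc}_k^2$ and $\lambda=1-2^{-1/d}$. Every term of the oscillation contains a positive power of $h_E$. With the orthogonality of the projections, this gives

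$$
\lambda\operatorname{osc}_k^2(\mathcal M_k)+\sum_{E\in\mathcal G_l}h_E^4\|(Q_l-Q_k)f\|_E^2\le\operatorname{osc}_k^2-\operatorname{osc}_l^2.\tag{5.1}
$$

The quantity $\nu_l$ is a seminorm of $(\mathbf j_l,Y_l,W_l)$. Evaluate this seminorm at $(\mathbf j_k,Y_k,W_k)$. Faces inside elements of $\mathcal G_k$ contribute nothing, and bisection reduces $h_E$ by the factor $2^{-1/d}$. The square of the result is therefore at most $\nu_k^2-\lambda\nu_k^2(\mathcal M_k)$.

By inverse estimates and (5.1), the squared seminorm of the difference of the two triples is $\lesssim\delta_{kl}^2+\operatorname{osc}_k^2-\operatorname{osc}_l^2$. Young's inequality gives

$$
\nu_l^2\le\nu_k^2-\lambda\nu_k^2(\mathcal M_k)+\tfrac{\lambda\theta}2\mathcal E_k^2+C_\theta\big(\delta_{kl}^2+\operatorname{osc}_k^2-\operatorname{osc}_l^2\big).
$$

Adding (5.1) and using (2.5), we obtain the claim with $\Phi_k=\frac2{\lambda\theta}\big(\nu_k^2+(C_\theta+1)\operatorname{osc}_k^2\big)$. □

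**An almost triangular matrix.** We test the residual of each iteration with the adjoint state of every other iteration. Define

$$
N_{kl}=\mathcal R_k\tilde P_l-\sum_{E\in\mathcal G_k\cap\mathcal G_l}\mathcal R_{k,E}(\tilde P_l-P_l)-(\mathbf j_k,\mathbf j_l),
$$

$$
m_k=\tfrac12\|Y_k-y_d\|^2+\int_\Omega g(U_k)+\tfrac12|\mathbf j_k|^2 .
$$

For $k<l$, the effect of changing the grid is measured by

$$
X_{kl}=\sum_{T\in\mathcal G_k\setminus\mathcal G_l}\mathcal E_k(\mathcal N_k(T))\,\xi_l(T),\qquad
\xi_l^2(T)=\sum_{E\in\mathcal G_l,\ E\subsetneq T}\frac{h_E}{h_T}\,\mathcal E_l^2(\mathcal N_l(E)).
$$

**Lemma 5.2.** *For $k<l$,*

$$
N_{kl}\ge\tfrac12\delta_{kl}^2+m_l-m_k-CX_{kl}\qquad\text{and}\qquad|N_{lk}|\le CX_{kl},
$$

*where $C$ depends only on $\mathcal G_0$ and $q$.*

*Proof.* Since $Y_k\in\mathbb Y(\mathcal G_l)$ and $\tilde P_l\in\mathbb V$, we may evaluate $\mathcal R_k\tilde P_l$ by (3.4) on $\mathcal G_l$. With $\mathcal B_l[Y_k,P_l]=(Y_k,Y_l-y_d)$, this gives

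$$
N_{kl}=(f+U_k,P_l)-(Y_k,Y_l-y_d)-(\mathbf j_k,\mathbf j_l)+\sum_{E\in\mathcal G_l\setminus\mathcal G_k}\mathcal R_E(Y_k,U_k)(\tilde P_l-P_l).\tag{5.2}
$$

All weights in $\rho_E^2$ contain at least one factor $h_E$, and $Y_k$ has no jumps inside $T\in\mathcal G_k$. Hence

$$
\sum_{E\in\mathcal G_l,\ E\subset T}\frac{h_T}{h_E}\,\rho_E^2(Y_k,U_k)\le\rho_T^2(Y_k,U_k)\lesssim\mathcal E_k^2(T).
$$

By (3.7) and the Cauchy–Schwarz inequality, the last sum in (5.2) is at most $CX_{kl}$ in modulus.

Next, $\varphi(U_k,P_l)\ge0=\varphi(U_l,P_l)$ implies

$$
(U_k,P_l)\ge(U_l,P_l)+\int_\Omega\big(g(U_l)-g(U_k)\big).
$$

System (2.3) gives $(f+U_l,P_l)=(Y_l,Y_l-y_d)+|\mathbf j_l|^2$. The first three terms in (5.2) therefore add up to at least

$$
(Y_l-Y_k,Y_l-y_d)+(\mathbf j_l-\mathbf j_k,\mathbf j_l)+\int_\Omega\big(g(U_l)-g(U_k)\big)=\tfrac12\delta_{kl}^2+m_l-m_k .
$$

This proves the first estimate.

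For the second, call the elements of $\mathcal G_l\setminus\mathcal G_k$ new. Let $V\in\mathbb Y(\mathcal G_l)$ equal $Q_l\tilde P_k$ on the new elements and $P_k$ on all others. Using (3.5) on $\mathcal G_l$, we get

$$
N_{lk}=\sum_{E\text{ new}}\mathcal R_{l,E}(\tilde P_k-V)+(\mathbf j_l,\mathbf jV-\mathbf j_k),\tag{5.3}
$$

where $\mathbf jV$ is formed on $\mathcal G_l$. Since $q\ge2$, every new element satisfies $\|\tilde P_k-V\|_{2,E}\lesssim h_E|\tilde P_k-P_k|_{H^3(E)}$. For $T\in\mathcal G_k\setminus\mathcal G_l$, estimate (3.7) thus gives

$$
\sum_{E\in\mathcal G_l,\ E\subset T}\mathcal E_l(E)\,\|\tilde P_k-V\|_{2,E}\lesssim\xi_l(T)\,h_T|\tilde P_k-P_k|_{H^3(T)}\lesssim\xi_l(T)\,\mathcal E_k(\mathcal N_k(T)).\tag{5.4}
$$

This bounds the sum in (5.3). For the remaining scalar product, consider a face $F$ of $\mathcal G_l$.

If $F$ is not a face of $\mathcal G_k$, then all adjacent elements are new, and $\mathbf jV-\mathbf j_k=\mathbf j(V-\tilde P_k)$ on $F$. The trace inequality and (5.4) bound these contributions.

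If $F$ is a face of both grids, then $\mathbf jV-\mathbf j_k=\mathbf j(V-P_k)$ on $F$, and only adjacent new elements $E\subset T$ contribute. For these, $F$ is a face of $T$, so $h_E$ and $h_T$ are comparable. Each contribution is then

$$
\lesssim\mathcal E_l(E)\,\|\tilde P_k-P_k\|_{2,T}\lesssim\xi_l(T)\,\mathcal E_k(\mathcal N_k(T)).
$$

Each $T$ has at most $d+1$ such faces. This completes the proof. □

**Averaging over the iterations.** We use Hilbert's inequality [20, Theorem 294]:

$$
\Big|\sum_{k\ne l}\frac{\langle a_k,c_l\rangle}{l-k}\Big|\le\pi\Big(\sum_k\|a_k\|^2\Big)^{1/2}\Big(\sum_l\|c_l\|^2\Big)^{1/2}.\tag{5.5}
$$

Expansion in an orthonormal basis extends it from real numbers to vectors $c_l$ in a Hilbert space and functionals $a_k$ on that space.

**Proposition 5.3.** *Let $K\ge1$, and let* (2.5) *hold for $k_0\le k<k_0+K$. Then*

$$
\mathcal E_{k_0+K}^2\le\frac{C_\theta}{\log(K+1)}\,\mathcal E_{k_0}^2 .
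$$

*Proof.* All indices range over $k_0,\dots,k_0+K$. Put $\varepsilon=\mathcal E_{k_0}$. By (4.4), $\mathcal E_{k_0+K}\lesssim\mathcal E_k\lesssim\varepsilon$. For real numbers $t_k$,

$$
\Big|\sum_{k<l}\frac{t_l-t_k}{l-k}\Big|\le2K\max_k|t_k|,\tag{5.6}
$$

because for fixed $l-k=i$ the numerators telescope to at most $2i$ terms.

We shall apply (5.6) to $\Phi_k$, to $\mathcal R_k\hat p$ and to $m_k-\mathcal J(\hat u)$. The first sequence is bounded by $C_\theta\varepsilon^2$. The other two are $\lesssim\varepsilon^2$ in modulus, by Proposition 3.4 and the identity

$$
\mathcal J(U_k)-m_k=\mathcal R_k\hat p+(y_{U_k}-Y_k,Y_k-\hat y)+\tfrac12\|y_{U_k}-Y_k\|^2-\tfrac12|\mathbf j_k|^2 .
$$

Consider the Hilbert space $\mathbb V\oplus\bigoplus_TH^2(T)\oplus\mathbb J$, where $T$ runs over all elements of all grids and $H^2(T)$ carries the norm $\|\cdot\|_{2,T}$. Define

$$
a_k=\big(\mathcal R_k,\ (\mathcal R_{k,T})_{T\in\mathcal G_k},\ \mathbf j_k\big),\qquad
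c_l=\big(\tilde P_l-\hat p,\ ((P_l-\tilde P_l)|_T)_{T\in\mathcal G_l},\ -\mathbf j_l\big),
$$

with all other components equal to zero. Then $\langle a_k,c_l\rangle=N_{kl}-\mathcal R_k\hat p$. Corollary 3.2, Lemma 3.3 and Proposition 3.4 give $\|a_k\|+\|c_l\|\lesssim\varepsilon$. Hence (5.5) and (5.6) yield

$$
\sum_{k<l}\frac{N_{kl}-N_{lk}}{l-k}\lesssim K\varepsilon^2.\tag{5.7}
$$

Next fix an element $T$, and let $t$ be the last index in our range with $T\in\mathcal G_t$. This element contributes to $X_{kl}$ only if $k\le t<l$. By (5.5), its total contribution to $\sum_{k<l}X_{kl}/(l-k)$ is at most

$$
\frac\pi2\Big(\sum_{k:\,T\in\mathcal G_k}\mathcal E_k^2(\mathcal N_k(T))+\sum_l\xi_l^2(T)\Big).
$$

We sum over $T$. For fixed $E$, the ratios $h_E/h_T$ over the ancestors $T$ of $E$ form a geometric series. Thus $\sum_T\xi_l^2(T)\lesssim\mathcal E_l^2$, and

$$
\sum_{k<l}\frac{X_{kl}}{l-k}\lesssim K\varepsilon^2.\tag{5.8}
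$$

Lemma 5.2 and (5.6)–(5.8) imply $\sum_{k<l}\delta_{kl}^2/(l-k)\lesssim K\varepsilon^2$. Lemma 5.1 and (5.6) then give

$$
K\log(K+1)\,\mathcal E_{k_0+K}^2\lesssim\sum_{k<l}\frac{\mathcal E_k^2}{l-k}\le C_\theta K\varepsilon^2 .\qquad\square
$$

*Proof of Theorem 2.3.* Part (a) follows from Proposition 3.4, Corollary 4.2 and $b_E(\hat p)\le|\hat p-P|_{H^2(E)}$.

For (b), choose $K$ with $\log(K+1)\ge4C_\theta$. Proposition 5.3 gives $\mathcal E_{k+K}\le\frac12\mathcal E_k$ for all $k$. With (4.4), this proves (b) with $\gamma=2^{-1/K}$.

For (c), we argue as in [25, 5]. Set $\theta_*=1/(2C_2)$ and $\kappa=C_1^{-1}\theta_*^{1/2}$. Let $\mathcal G^\circ$ be any grid whose estimator is at most $\kappa\mathcal E_k$. Apply (4.4) and (4.5) to the common refinement of $\mathcal G_k$ and $\mathcal G^\circ$. This gives a set $\mathcal S_k\subset\mathcal G_k$ with

$$
\mathcal E_k^2(\mathcal S_k)\ge\theta_*\mathcal E_k^2,\qquad\#\mathcal S_k\lesssim\#\mathcal G^\circ-\#\mathcal G_0.\tag{5.9}
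$$

Suppose $\mathbb A_s<\infty$ and $\mathcal E_k>0$. By the definition of $\mathbb A_s$, we can choose $\mathcal G^\circ$ with $\#\mathcal G^\circ-\#\mathcal G_0\le(\mathbb A_s/(\kappa\mathcal E_k))^{1/s}$. Minimality of $\mathcal M_k$ and $\theta\le\theta_*$ give $\#\mathcal M_k\le\#\mathcal S_k$. The same holds for all earlier indices. Using (b), we obtain

$$
\#\mathcal G_k-\#\mathcal G_0\lesssim\sum_{j<k}\#\mathcal M_j\lesssim\mathbb A_s^{1/s}\sum_{j<k}\mathcal E_j^{-1/s}\lesssim(\mathbb A_s/\mathcal E_k)^{1/s}.
$$

Since also $\mathcal E_k\lesssim\mathcal E_0\le\mathbb A_s$, the proof is complete. □

## 6. Applications

### 6.1. Explicit rates

The first rate below requires no hypothesis on the solution. The second exceeds second order although the control may jump.

**Corollary 6.1.** *Suppose the hypotheses of Theorem 2.3*(c). *The following bounds hold with constants depending only on $\mathcal G_0$, $q$ and $\theta$.*

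1. *Let $\Omega$ be a rectangular box, $q\ge3$, $y_d\in\mathbb V$, and $\operatorname{dom}g_T\subset[-R,R]$ for all $T\in\mathcal G_0$. Then*
$$\operatorname{err}(\mathcal G_k)\lesssim\big(R+\|f\|+\|Ay_d\|\big)\,(\#\mathcal G_k)^{-2/d}.$$
2. *Let $q\ge4$ and $\hat u\in BV(\Omega)$. On each $T\in\mathcal G_0$, let $f\in H^1(T)$, $y_d\in H^3(T)$ and $D^4\hat p\in BV(T)$. Let $L$ be the sum of $D_\Sigma$ and the corresponding norms. Then*
$$\operatorname{err}(\mathcal G_k)\lesssim L\,(\#\mathcal G_k)^{-3/d}.$$

*Proof.* By Theorem 2.3, it suffices to find grids on which $\operatorname{best}(\mathcal G)$ has the stated rate.

(1) We have $A\hat p\in\mathbb V$ and $A^2\hat p=f+\hat u-Ay_d$. Expansion in sines or cosines gives $\|\hat p\|_{H^4(\Omega)}\lesssim R+\|f\|+\|Ay_d\|$. On uniform grids of size $h$, all terms of $\operatorname{best}(\mathcal G)$ are bounded by a multiple of $h^2$ times this right-hand side.

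(2) We use thresholding as in [1]. Let $\mu$ be the sum of $|D\hat u|$, the measures $|D^5\hat p|$ on the interiors of the initial elements, and $D_\Sigma$ times the surface measure on $\Sigma$. Then $\mu(\bar\Omega)\lesssim L$.

For each element $E$, choose a ball $B_E$ of radius comparable to $h_E$ that contains the $h_E$-neighborhood of every possible patch $\omega_E$. The Poincaré and Sobolev inequalities bound $b_E(\hat p)$, $o_E(\hat u)$ and the $\Sigma$-term of $\operatorname{osc}(E)$ by a multiple of

$$
e(E)=h_E^{3-d/2}\mu(B_E).
$$

Given $N\ge1$, set $t=LN^{-3/d-1/2}$ and refine as long as some element has $e(E)>t$. The balls of one generation have bounded overlap. The number of marked elements is therefore

$$
\lesssim\sum_{i\ge0}\min\big\{2^i,\ 2^{-i(3/d-1/2)}L/t\big\}\lesssim N .
$$

The final grid has $\lesssim N$ elements and satisfies $\sum_Ee^2(E)\lesssim Nt^2=L^2N^{-6/d}$. Its common refinement with a uniform grid of about $N$ elements resolves $f$ and $y_d$ to the same order. As in the proof of (4.4), this refinement increases the other terms by at most a fixed factor. □

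### 6.2. General marking

The marking condition of [22] asks only for one element with a nearly maximal indicator. Under this condition the method still converges, uniformly over all costs with common control bounds.

**Corollary 6.2.** *Replace* (2.5) *by the condition $\max_{E\in\mathcal M_k}\mathcal E_k(E)\ge\zeta\max_{E\in\mathcal G_k}\mathcal E_k(E)$ with a fixed $\zeta>0$. For all $\varepsilon,R>0$ there is $K$, independent of $g$, such that $\mathcal E_k\le\varepsilon$ for all $k\ge K$ whenever all $\operatorname{dom}g_T$ lie in $[-R,R]$.*

*Proof.* For these costs, the optimal controls are bounded by $R$. The states $\hat y$ thus lie in a compact subset of $L^2(\Omega)$, and the adjoint states in a compact subset of $\mathbb V$. Consequently, $\mathcal E_0$ is bounded independently of $g$, and $\operatorname{best}(\mathcal G)\to0$ under uniform refinement, uniformly in $g$.

Fix a grid $\mathcal G^\circ$ whose estimator is at most $\kappa\varepsilon/C_1$ for all such $g$. Suppose that $\mathcal E_m>\varepsilon$. By (4.4), we have $\mathcal E_k>\varepsilon/C_1$ for all $k\le m$, so (5.9) holds for these $k$. The largest indicator then satisfies $\mathcal E_k^2(E)\gtrsim\mathcal E_k^2/\#\mathcal G^\circ$.

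Hence (2.5) holds for $k<m$ with a parameter $\theta>0$ that is independent of $g$. Proposition 5.3 gives $\varepsilon^2\log(m+1)\le C_\theta\mathcal E_0^2$, which bounds $m$. □

**Remark 6.3** (Scope). Convexity of $\Omega$ provides the $H^2$ regularity used throughout. Lemmas 3.1 and 3.3 use the ordering of the real line, so general vector-valued constraints are not covered, and we do not treat boundary control. Since $o_E$ compares the control with constants, rates above $3/d$ should not be expected in general, even for $q>4$. All rates refer to the number of elements, and we make no claim about the cost of $\mathsf{SOLVE}$.
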